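# Momentum Is Plain SGD on a Conformally Mapped Hessian: The Posterior under Low-Rank Gradient Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PAC-Bayesian bounds for momentum methods take the stationary law of the iterates as the posterior. They are evaluated with a determinant formula that becomes infinite when a model has more parameters than training examples, since the gradient noise then has low rank. This paper asks into how many directions momentum spreads noise of rank $r$, and gives three results for quadratic risks. First, the stationary covariance of Quasi-Hyperbolic Momentum is within a factor 2, in the semidefinite order, of that of plain SGD on a transformed problem. The transformation applies the Riemann map of the optimizer's stability region to the Hessian. The factor is uniform over dimensions, Hessians, noise covariances and stable hyperparameters. The same holds, with a universal constant, for any nonnegative combination of any number of momentum buffers. Second, at condition number $\kappa$ and standard tunings, the number of directions that the noise can fill is of order $r\log\kappa$ for SGD, $r\kappa^{1/4}$ for Nesterov's method and $r\kappa^{1/2}$ for heavy ball. Third, this number is the model size beyond which the KL term of the bound must grow superlinearly in the dimension.

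**KEYWORDS:** Momentum; Stationary Distribution; Generalization Bound; Conformal Mapping; Overparameterization

## 1 INTRODUCTION

A stochastic momentum method with constant hyperparameters settles into a distribution around a minimizer. Sun, Huai, Jha and Zhang [19] use this distribution as the posterior in a PAC-Bayesian bound for Quasi-Hyperbolic Momentum (QHM), a family that contains heavy ball (SHB) and Nesterov's method (NAG). From the bound they derive tuning rules for overparameterized models.

Their bound contains the term $-\frac12\log\det(\Sigma A^{-1})$, where $A$ is the Hessian and $\Sigma$ is the covariance of the gradient noise. This is the expression one obtains when $A$ and $\Sigma$ commute. However, $\Sigma$ is the covariance of $N$ per-example gradients. With $d\ge N$ parameters it is singular, and the term is infinite.

The posterior itself need not be singular, because the Hessian carries the noise into new directions. For example, take $A=\mathrm{diag}(1,3)$ and let $\Sigma$ be the all-ones matrix. SGD with learning rate $\alpha$ and batch size 1 then has a stationary covariance with determinant $\alpha^2/48+O(\alpha^3)$. We therefore ask:

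> *Into how many directions does a momentum scheme spread gradient noise of rank $r$, and what is the shape of the resulting posterior?*

Expansions in the learning rate cannot answer this. The relevant eigenvalues can be exponentially small, so any additive error term swamps them. We need a multiplicative description of the whole covariance matrix.

The contributions of this paper are the following.

- We reduce QHM to plain SGD on a conformally mapped Hessian, up to a factor $1+\nu\beta<2$ in the semidefinite order. We assume neither commutativity nor a small learning rate.
- We extend the reduction to arbitrarily many momentum buffers, with a constant independent of their number, weights and decay rates.
- We show that one number, the hyperbolic length $\ell$ of the spectrum in the stability region, governs both the dimension of the posterior and the size of the KL term. We determine $\ell$ up to absolute constants for every QHM setting.

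Section 2 fixes the model. Section 3 gives the reduction and answers the question above. Section 4 applies it to the generalization bound, and Section 5 derives tuning rules. Section 6 reviews earlier work. All proofs are in the Appendix (Section 8).

## 2 BACKGROUND

### 2.1 The Posterior and Its KL Term

We work in the local model of [5, 11, 19].

**Assumption 1 (Quadratic Risk).** *The risk is $\frac12\theta^TA\theta$ on $\mathbb R^d$, and the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A$ lie in $[\mu,L]$ with $0<\mu<L$. The stochastic gradient is $\hat g_k=A\theta_k+\xi_k$, where the $\xi_k$ are independent $\mathcal N(0,\Sigma/n_b)$ vectors and $n_b$ is the batch size.*

All matrices are written in an eigenbasis of $A$, and $\kappa=L/\mu$. The symbol $\circ$ between matrices denotes the entrywise product. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

The posterior is the stationary law $Q=\mathcal N(0,\Sigma_\theta)$. The prior is $P=\mathcal N(\theta_0,\lambda_0I)$, where $\theta_0$ is a random initialization or a vector of pretrained weights. At confidence $1-\epsilon$, the bound of [19] on the generalization gap is
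$$\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(1/\epsilon)+\log N+2}{2N-1}}.\tag{1}$$

Suppose that every $\Sigma_{ii}$ is positive, and let $Q_{\rm diag}$ be the product of the marginals of $Q$. Then
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q_{\rm diag}\|P)+\mathrm{TC}(\Sigma_\theta),\qquad \mathrm{TC}(M)\triangleq\frac12\log\frac{\prod_iM_{ii}}{\det M}.\tag{2}$$
A calculation that treats $A$ and $\Sigma$ as commuting sees only the first term. The second term is the *total correlation*.

### 2.2 Momentum Schemes and Their Stability Regions

A *multi-buffer scheme* has a learning rate $\alpha>0$, finitely many decay rates $\beta_j\in[0,1)$, and weights $p_j\ge0$ summing to 1:
$$m^j_k=(1-\beta_j)\hat g_k+\beta_jm^j_{k-1},\qquad \theta_{k+1}=\theta_k-\alpha\sum_jp_jm^j_k.\tag{3}$$
QHM [10] has decay rates $(0,\beta)$ and weights $(1-\nu,\nu)$. It is SGD for $\nu=0$, NAG for $\nu=\beta$ and SHB for $\nu=1$. Aggregated Momentum [9] and the finite-memory corner algorithms of [23] also have the form (3).

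The *stability region* $\Omega$ is the set of complex $\lambda$ for which (3) with $\hat g_k=\lambda\theta_k$ converges to 0 from every start. Put
$$H(z)=\frac{\alpha z}{z-1}\sum_j\frac{p_j(1-\beta_j)}{z-\beta_j},\qquad \Lambda=-\frac1H,\qquad \gamma_j=\frac{1-\beta_j}{1+\beta_j}.$$
The characteristic polynomial is $(z-1)\prod_j(z-\beta_j)\,(1+\lambda H(z))$. Hence $\Omega$ is the complement of $\Lambda(\{|z|\ge1\})$.

**Lemma 1.** *On $\{|z|\ge1\}$, the map $\Lambda$ is holomorphic and injective with $\Lambda'\neq0$, and it has a simple pole at $\infty$. Thus $\Omega$ is the interior of an analytic Jordan curve $\Gamma$, symmetric about the real axis. Moreover, $\Omega\cap\mathbb R=(0,\lambda_*)$, where $\lambda_*=2/(\alpha\sum_jp_j\gamma_j)$.*

We assume throughout that the scheme is stable, that is, $L<\lambda_*$.

Let $\varphi$ be a conformal map of $\Omega$ onto the unit disc that is real and increasing on $(0,\lambda_*)$. Define
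$$s(\lambda)=\operatorname{artanh}\varphi(\lambda),\qquad \ell=s(L)-s(\mu).$$
Then $\ell$ is the hyperbolic length of $[\mu,L]$ in $\Omega$. It does not depend on the choice of $\varphi$.

## 3 STATIONARY COVARIANCE OF MOMENTUM SCHEMES

### 3.1 Reduction to Plain SGD

Let $w$ be a positive function on $(0,\lambda_*)$. Consider plain SGD with unit learning rate, Hessian $I+\varphi(A)$ and noise covariance $w(A)\Sigma w(A)/n_b$. Its stationary covariance $X$ solves
$$X=\varphi(A)X\varphi(A)+\frac1{n_b}w(A)\Sigma w(A).\tag{4}$$

**Theorem 1.** *For QHM there is a positive function $w$, depending only on $(\alpha,\beta,\nu)$, such that*
$$X\preceq\Sigma_\theta\preceq(1+\nu\beta)X$$
*for every $d$, every $A$ with spectrum in $(0,\lambda_*)$ and every $\Sigma\succeq0$.*

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Every multi-buffer scheme has a positive function $w$ such that*
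$$X\preceq\Sigma_\theta\preceq C_0X$$
*for every $d$, every $A$ with spectrum in $(0,\lambda_*)$ and every $\Sigma\succeq0$.*

From now on $C$ stands for 2 in the case of QHM, and for $C_0$ in general.

**Remark 3.1 (What the Reduction Controls).** Every eigenvalue of $\Sigma_\theta$, however small, is determined up to the factor $C$. So is the variance in every direction. The factor does not deteriorate as $\beta\to1$ or at the edge of stability.

**Remark 3.2 (Momentum as a Taper).** Put $v=w/\sqrt{1-\varphi^2}$, and write $s_i=s(\lambda_i)$ and $v_i=v(\lambda_i)$. Solving (4) gives
$$X_{ij}=\frac{v_iv_j\Sigma_{ij}}{n_b\cosh(s_i-s_j)}.\tag{5}$$
Noise correlations survive between eigenvalues at hyperbolic distance $O(1)$ and are suppressed at larger distances. A thinner stability region pushes the eigenvalues further apart, which raises the numerical rank of the posterior.

### 3.2 The Dimension of the Posterior

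Let $\sigma_1\ge\sigma_2\ge\cdots$ denote eigenvalues.

**Theorem 3.** *Fix a multi-buffer scheme and an integer $r\ge1$.*

*(a) If $\operatorname{rank}\Sigma\le r$, then for all $j\ge1$ and $k\ge0$ with $j+rk\le d$,*
$$\sigma_{j+rk}(\Sigma_\theta)\le4C\exp\Big(-\frac{\pi^2k}{2\ell+\log4}\Big)\sigma_j(\Sigma_\theta).$$

*(b) In dimension $d=r(\lfloor\ell/3\rfloor+1)$, there are a Hessian with spectrum in $[\mu,L]$ and a noise covariance of rank $r$ for which $\Sigma_\theta$ has condition number at most $1.6\,C$.*

So noise of rank $r$ can fill $\Theta(r(1+\ell))$ directions, and no more. It remains to find $\ell$.

**Lemma 2.** *For QHM, put*
$$\gamma=\frac{1-\beta}{1+\beta},\qquad\delta=\sqrt{1-\nu+\nu\gamma^2},\qquad u(\lambda)=\frac{2\gamma}{\alpha\delta^2}\Big(\frac1\lambda-\frac1{\lambda_*}\Big).$$
*The Möbius map $(u-1)/(u+1)$ takes $\Omega$ onto the ellipse with semi-axes $1$ and $\delta$, and*
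$$\ell\asymp\log\frac{u(\mu)}{u(L)}+\frac{\arctan\sqrt{u(\mu)}-\arctan\sqrt{u(L)}}{\delta}.\tag{6}$$

Table 1 evaluates (6) at the standard tunings. These are $\alpha=1/L$ and $\beta=0$ for SGD, and $\alpha(1-\beta)=1/L$ and $\gamma=\kappa^{-1/2}$ for NAG and SHB.

**Table 1: Orders of magnitude as $\kappa\to\infty$.**

| Scheme | $\delta$ | $u(L)$ | $u(\mu)$ | Directions filled, $r(1+\ell)$ |
|---|---|---|---|---|
| SGD | $1$ | $1$ | $\kappa$ | $r\log\kappa$ |
| NAG | $\kappa^{-1/4}$ | $\kappa^{-1/2}$ | $\kappa^{1/2}$ | $r\kappa^{1/4}$ |
| SHB | $\kappa^{-1/2}$ | $1$ | $\kappa$ | $r\kappa^{1/2}$ |

NAG and SHB have convergence rates of the same order here, yet the dimensions their posteriors can fill differ polynomially.

## 4 GENERALIZATION UNDER LOW-RANK NOISE

The same quantity $r(1+\ell)$ is a threshold for the KL term.

**Theorem 4.** *Fix a multi-buffer scheme.*

*(a) **Below the threshold.** Let $\Sigma=\frac1r\sum_{a=1}^rg_ag_a^T$, where the $g_a$ are independent $\mathcal N(0,\bar\Sigma)$ vectors and $\bar\Sigma\succ0$. Suppose that each closed interval of length 3 contains at most $r/2$ of the numbers $s_i$. Then*
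$$\mathbb E\,\mathrm{TC}(\Sigma_\theta)\le\mathrm{TC}(\bar\Sigma)+1.2\,d+\tfrac d2\log C.$$

*(b) **Above the threshold.** Let $x=d/(r(1+\ell))\ge1$. For every $A$ and every $\Sigma$ of rank at most $r$,*
$$\mathrm{TC}(\Sigma_\theta)\ge\frac{\pi^2d^2}{4r(2\ell+\log4)}-\frac d2\log(Cx)-8d.$$

*(c) **Sharpness.** If $r$ divides $d$, there are $A$ and $\Sigma$ of rank $r$ with*
$$\mathrm{TC}(\Sigma_\theta)\le\frac{\pi^2d^2}{8r\ell}+\tfrac d2\log C.$$

**Remark 4.1 (The Two Regimes).** For $r\ge2$, the hypothesis of (a) can be met with $d\asymp r(1+\ell)$ by spreading the $s_i$ evenly. The rank deficiency then costs only a constant per parameter, even though $\det\Sigma$ may vanish. When $1\ll\ell\ll d/r$, parts (b) and (c) show that the least possible total correlation is
$$(1+o(1))\,\frac{\pi^2d^2}{8r\ell}.$$

**Remark 4.2 (When the Bound Must Be Vacuous).** Since $\pi^2/8>1$, part (b) gives $\mathrm{KL}(Q\|P)\ge xd$ once $x$ exceeds an absolute constant. Taking $r=N$, the bound (1) exceeds 1 as soon as $d$ is a sufficiently large absolute multiple of $N(1+\ell)$. Below this threshold the bound may still be large for other reasons.

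## 5 GUIDELINES FOR OVERPARAMETERIZED MODELS

Fix the hyperparameters, $\lambda_0$ and $[\mu,L]$. Suppose that $\|\theta_0\|^2=O(d)$ and that the $\Sigma_{ii}$ stay bounded above and away from zero. Then $\mathrm{KL}(Q_{\rm diag}\|P)=O(d)$, so by Theorem 4(b) the total correlation dominates (2) as $d/r\to\infty$. The rules below concern this term.

### 5.1 Do not rely on the batch size or the pretrained weights

The quantity $\mathrm{TC}(\Sigma_\theta)$ does not involve $\theta_0$ or $\lambda_0$. It is also independent of $n_b$, which only rescales $\Sigma_\theta$. Fine-tuning and small batches therefore act on the lower-order term alone.

### 5.2 Move $\nu$ toward 1

**Corollary 5.1.** *Suppose that two multi-buffer schemes have stability regions $\Omega_1\subseteq\Omega_2$. Then, for every $A$ with spectrum in $\Omega_1$ and every $\Sigma$,*
$$\mathrm{TC}(\Sigma_\theta^{(1)})\le\mathrm{TC}(\Sigma_\theta^{(2)})+d\log C.$$
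*For fixed $\beta$ and $\lambda_*$, the regions of QHM shrink as $\nu$ grows. Among all multi-buffer schemes with this $\lambda_*$ and all $\beta_j\le\beta$, SHB with momentum $\beta$ has the smallest region and SGD has the largest.*

The analysis in [19] favors NAG over SHB, and recommends $\beta\to1$ with $\nu=1/2$. Those conclusions come from the diagonal term. For the total correlation, $\nu=1$ is optimal up to $O(d)$ on every instance. With $\nu=1/2$ and $L\le\lambda_*/2$, formula (6) gives $\ell\lesssim1+\log\kappa$ for every $\beta$, just as for SGD.

### 5.3 Raise $\beta$ when scaling the batch size with the learning rate

For SHB there is a comparison with no error term. It complements the linear scaling rule [17].

**Proposition 5.2.** *In SHB, increase $\beta$ while keeping $\alpha/n_b$ and $\alpha(1-\beta)/(1+\beta)$ fixed. For every $A$ and $\Sigma$, the expected training risk under $Q$ is unchanged and $\mathrm{KL}(Q\|P)$ does not increase.*

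## 6 RELATED WORK

### 6.1 Stationary analysis for momentum methods

For small learning rates, momentum is known to act as a rescaling of SGD [11, 21], and a related equivalence holds in high-dimensional least squares [14]. Gitman et al. [5] expand the stationary covariance of QHM to first order in $\alpha$, and the stationary loss to second order. Wu [22] shows for NAG that the small-step expansion is not uniform as $\beta\to1$.

Closest to our setting, Liu, Ziyin and Ueda [8] derive exact matrix equations for the stationary covariance and solve them for commuting noise. Theorems 1 and 2 describe the solution multiplicatively in the non-commuting case, uniformly over the stable range. The generalization bounds of [6, 19, 20] evaluate the determinant in the commuting case.

Describing a stationary method by a conformal map of the *exterior* of its stability region is classical [12]. Yarotsky [23] uses this description to design accelerated stochastic methods. That map is our $\Lambda$, whereas the shape of the posterior is governed by the *interior* map $\varphi$.

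### 6.2 Low-rank noise and Gramians

Low-rank gradient noise in deep networks is reported in [2]. A stationary covariance is a controllability Gramian, and bounds on the eigenvalue decay of Gramians are known [1, 13, 15]. For SGD, Theorem 3(a) is the bound of Beckermann and Townsend [1], which we use. The state matrix of a momentum scheme is not normal, and their bound for that case is one-sided and requires a spectral set. The reduction avoids this and supplies matching lower bounds. Peruzzo [16] finds that adding memory improves the controllability of line and grid networks.

Our proofs use a variant of the Faber operator [4], David's theorem on the Cauchy integral [3], and a passage to weighted norms in the spirit of Stein [18].

## 7 CONCLUSIONS

On a quadratic risk, the stationary covariance of every multi-buffer momentum scheme is within a universal factor of that of plain SGD on a conformally mapped Hessian. The hyperbolic length of the spectrum then determines how far low-rank noise can spread, and at what model size the KL term must become superlinear.

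The results assume state-independent noise and nonnegative buffer weights, and we have not computed $C_0$. The guidelines are statements about the bound (1) and have not been tested experimentally.

## 8 APPENDIX

We write $\mathbb T$ for the unit circle, and $\|\cdot\|$ for the $L^2$ norm with respect to normalized arc length on $\mathbb T$.

We use two facts from [7]. If $B,M\succeq0$, then $B\circ M\succeq0$ (Schur) and $\det(B\circ M)\ge\det M\prod_iB_{ii}$ (Oppenheim). When the diagonals are positive, the second fact gives
$$\mathrm{TC}(B\circ M)\le\mathrm{TC}(M).\tag{7}$$

### 8.1 Proof of Lemma 1

For $|z|\ge1$ we have $\operatorname{Re}\frac z{z-\beta_j}>0$, so $H$ has no zero there. It has a simple pole at 1 and a simple zero at $\infty$. Partial fractions give
$$H(z)=\alpha\Big[\frac1{z-1}-\sum_j\frac{p_j\beta_j}{z-\beta_j}\Big].$$
Hence
$$\frac{H(z)-H(z')}{z'-z}=\alpha\,\frac{1-\sum_jp_jb_j(z)b_j(z')}{(z-1)(z'-1)},\qquad b_j(z)=\sqrt{\beta_j}\,\frac{z-1}{z-\beta_j}.$$
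On $|z|\ge1$ we have $|b_j|\le2\sqrt{\beta_j}/(1+\beta_j)<1$, so the right side never vanishes. This proves injectivity and $\Lambda'\ne0$.

By injectivity and symmetry, the only real points of $\Gamma=\Lambda(\mathbb T)$ are $\Lambda(1)=0$ and $\Lambda(-1)=\lambda_*$. □

### 8.2 Proof of Theorem 1

The first three steps hold for every multi-buffer scheme.

**Step 1: the covariance kernel.** In the $i$-th eigendirection, the transfer function from the noise to the iterate is
$$h_i=\frac{-H}{1+\lambda_iH}=\frac1{\Lambda-\lambda_i}.$$
It has real coefficients, is holomorphic on $|z|\ge1$, and vanishes at $\infty$. By Parseval's identity, $\Sigma_\theta=K\circ\Sigma/n_b$, where $K$ is the Gram matrix of the $h_i$ in $L^2(\mathbb T)$.

**Step 2: the comparison kernel.** On $\Gamma$ define the weight $W(\Lambda(z))=|\Lambda'(z)|$. For a polynomial $F$, put
$$\|F\|_*^2=\|F(\Lambda)\Lambda'\|^2=\frac1{2\pi}\int_\Gamma|F|^2\,W\,|d\lambda|.$$

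Since $\Gamma$ is analytic, $\psi=\varphi^{-1}$ extends conformally across $\mathbb T$. Let $O$ be the outer function with $|O|^2=W(\psi)|\psi'|$ on $\mathbb T$ and $O(0)>0$. It is continuous and zero-free on the closed disc. By symmetry it is positive on $(-1,1)$. Define $w=1/O(\varphi)$.

The map $F\mapsto O\cdot F(\psi)$ is an isometry into the Hardy space $H^2$, and its range is dense by Mergelyan's theorem. The reproducing kernel of $H^2$ is $1/(1-z\bar z')$. So for $x\in\mathbb R^d$,
$$\sup_{\|F\|_*\le1}\Big|\sum_ix_iF(\lambda_i)\Big|^2=x^TSx,\qquad S_{ij}=\frac{w(\lambda_i)w(\lambda_j)}{1-\varphi(\lambda_i)\varphi(\lambda_j)}.\tag{8}$$
Equation (4) says that $X=S\circ\Sigma/n_b$. By Schur's theorem, it suffices to compare $K$ with $S$.

**Step 3: duality.** Let $h=\sum_ix_ih_i$, so that $x^TKx=\|h\|^2$. Cauchy's formula on $\Gamma$ gives
$$\sum_ix_iF(\lambda_i)=\frac1{2\pi i}\oint_{\mathbb T}F(\Lambda)\Lambda'\,h\,dz.$$
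The right side is at most $\|F\|_*\|h\|$ in modulus. By (8), $S\preceq K$.

For the reverse direction, let $f$ be a polynomial and define
$$F_f(\lambda)=\frac1{2\pi i}\oint_{\mathbb T}\frac{f(z)\,dz}{\Lambda(z)-\lambda},\qquad\lambda\in\Omega.\tag{9}$$
Moving the contour to a large circle and expanding in $\lambda/\Lambda$ shows that $F_f$ is a polynomial. Since $h$ contains only negative powers of $z$,
$$\|h\|=\sup_{\|f\|\le1}\Big|\frac1{2\pi i}\oint_{\mathbb T}fh\,dz\Big|=\sup_{\|f\|\le1}\Big|\sum_ix_iF_f(\lambda_i)\Big|.$$
Together with (8), this proves for any constant $c_1$ that
$$\|F_f\|_*^2\le c_1\|f\|^2\ \text{ for all }f\quad\Longrightarrow\quad X\preceq\Sigma_\theta\preceq c_1X.\tag{10}$$

**Step 4: QHM.** If $\nu\beta=0$, then $\Lambda$ is affine and $F_f(\Lambda)\Lambda'=f$, so we are done. Otherwise put
$$c=\frac{\beta(1-\nu)}{1-\nu\beta},\qquad\iota(z)=c+\frac{\nu\beta(1-c)^2}{z-c}.$$
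The map $\iota$ is an involution, and
$$\Lambda(z)=-\frac{(z-1)(z-\beta)}{\alpha(1-\nu\beta)(z-c)}=\frac{1+\beta-z-\iota(z)}{\alpha(1-\nu\beta)}.$$
So the two preimages of $\Lambda(z)$ are $z$ and $\iota(z)$. For $|z|\ge1$,
$$|\iota(z)|\le c+\nu\beta(1-c)=\beta,\qquad|\iota'(z)|\le\nu\beta.$$

Evaluate (9) on a large circle by residues, and use $\Lambda'(z)=\Lambda'(\iota(z))\iota'(z)$. This gives
$$F_f(\Lambda)\Lambda'=f+f(\iota)\,\iota'.$$
The second term is holomorphic on $|z|\ge1$ and vanishes at $\infty$, so it is orthogonal to $f$. Furthermore,
$$\|f(\iota)\iota'\|^2\le\frac{\nu\beta}{2\pi}\int_{\iota(\mathbb T)}|f|^2|dz|\le\nu\beta\|f\|^2.$$
For the last inequality, choose an automorphism $M$ of the disc that maps a circle $|z|=\rho<1$ onto the circle $\iota(\mathbb T)$. The function $f(M)\sqrt{M'}$ is holomorphic on the closed disc, so the integral of its squared modulus over $|z|=\rho$ is at most that over $\mathbb T$.

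Thus (10) applies with $c_1=1+\nu\beta$. □

### 8.3 Proof of Theorem 2

For a function $q$ on $\Gamma$, let $\mathcal Cq$ denote the boundary values from inside of $\frac1{2\pi i}\oint_\Gamma\frac{q(\lambda')\,d\lambda'}{\lambda'-\lambda}$. We use the following result.

**Lemma 3 (David [3]).** *Suppose that a rectifiable Jordan curve has length at most $c_2\rho$ in every disc of radius $\rho$, for all $\rho>0$. Then $\mathcal C$ is bounded on $L^2$ of arc length, with a bound depending only on $c_2$.*

Define $q$ by $q(\Lambda(z))=f(z)/\Lambda'(z)$. Then $F_f=\mathcal Cq$ on $\Gamma$, and $\|f\|^2=\frac1{2\pi}\int_\Gamma|q|^2W|d\lambda|$. By (10), it suffices to bound $\mathcal C$ on $L^2(\Gamma,W)$ by an absolute constant.

**Step 1: coordinates.** Put $z=(1+y)/(1-y)$, so that $\mathbb T$ corresponds to $y=i\omega$ with $\omega$ real. Put $\zeta=1/\lambda-1/\lambda_*$. Then
$$H=\frac\alpha2\sum_j\frac{p_j\gamma_j(1-y^2)}{y(y+\gamma_j)},$$
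and the point $\lambda=\Lambda(z)$ has coordinate
$$\zeta=-\frac{T(y)}y,\qquad T(y)=a_0+\sum_j\frac{a_j}{y+\gamma_j}.\tag{11}$$
Here $a_0=\frac\alpha2\sum_jp_j\gamma_j^2>0$ and $a_j=\frac\alpha2p_j\gamma_j(1-\gamma_j^2)\ge0$.

We have $T(1)=1/\lambda_*$. For $\omega>0$, the function $T(\omega)$ is nonincreasing and $\omega T(\omega)$ is nondecreasing. At $y=i\omega$,
$$\zeta(\omega)=\frac{ia_0}\omega+\sum_ja_j\Big(\frac1{\omega^2+\gamma_j^2}+\frac{i\gamma_j}{\omega(\omega^2+\gamma_j^2)}\Big).\tag{12}$$
For $\omega>0$, every term in (12) has nonnegative and nonincreasing real and imaginary parts. Negative $\omega$ gives the mirror image.

**Step 2: the curve is uniformly regular.** In the $\zeta$-plane the curve consists of two arcs with monotone coordinates. Its length in a disc of radius $\rho$ is therefore at most $8\rho$.

This passes to $\Gamma$ under $\lambda=1/(\zeta+T(1))$, as follows. A disc with center $\lambda_c$ and radius $\rho\le|\lambda_c|/2$ pulls back to a disc of radius $\lesssim\rho/|\lambda_c|^2$, on which $|d\lambda/d\zeta|\lesssim|\lambda_c|^2$. Any other disc of radius $\rho$ pulls back into $\{|\zeta+T(1)|\ge1/(3\rho)\}$. There, summing over dyadic annuli gives $\int|\zeta+T(1)|^{-2}|d\zeta|\lesssim\rho$.

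By Lemma 3, $\mathcal C$ has norm $\lesssim1$ on the unweighted space $L^2(\Gamma)$.

**Step 3: the weight.** Let $\omega>0$. The terms of (12) lie in one quadrant, and so do their derivatives. The modulus of each sum is thus comparable to the sum of the moduli. The $j$-th term has modulus $a_j/(\omega|i\omega+\gamma_j|)$, and its derivative has modulus $a_j|2i\omega+\gamma_j|/(\omega^2|i\omega+\gamma_j|^2)$. Hence
$$|\zeta(\omega)|\asymp\frac{T(\omega)}\omega,\qquad|\zeta'(\omega)|\asymp\frac{T(\omega)}{\omega^2}.\tag{13}$$

Since $\operatorname{Re}\zeta\ge0$, we have $|\zeta+T(1)|\asymp|\zeta|+T(1)$. Also $|dz|=2\,d\omega/(1+\omega^2)$. Therefore
$$W=\frac{(1+\omega^2)|\zeta'(\omega)|}{2|\zeta+T(1)|^2}\asymp\begin{cases}1/T(\omega),&\omega\le1,\\ T(\omega)/T(1)^2,&\omega\ge1.\end{cases}$$
In both cases $W\asymp T(1)^{-1}\exp(-|\log(T(\omega)/T(1))|)$. So for $0<\omega\le\omega'$,
$$\max\Big\{\frac{W(\omega)}{W(\omega')},\frac{W(\omega')}{W(\omega)}\Big\}\lesssim\frac{T(\omega)}{T(\omega')}\le\frac{\omega'}\omega.\tag{14}$$

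**Step 4: dyadic blocks.** For $k\in\mathbb Z$, let $\Gamma_k$ be the part of $\Gamma$ with $2^k\le|\omega|<2^{k+1}$. Put $T_k=T(2^k)$ and $M_k=2^{-k}T_k$. By (13), $|\zeta|\asymp M_k$ on $\Gamma_k$, and the image of $\Gamma_k$ in the $\zeta$-plane has length $\asymp M_k$.

For $l>k$ we have $M_l\le2^{k-l}M_k$. So there is an absolute $k_0$ such that $|\zeta_1-\zeta_2|\gtrsim M_k$ for points of $\Gamma_k$ and $\Gamma_l$ whenever $l-k\ge k_0$. The expression $|d\lambda||d\lambda'|/|\lambda-\lambda'|^2$ is Möbius invariant, so for such $k$ and $l$,
$$\int_{\Gamma_k}\int_{\Gamma_l}\frac{|d\lambda||d\lambda'|}{|\lambda-\lambda'|^2}\lesssim\frac{M_l}{M_k}=2^{k-l}\frac{T_l}{T_k}.$$
This bounds the squared Hilbert–Schmidt norms of both blocks of $\mathcal C$ between $\Gamma_k$ and $\Gamma_l$ in the unweighted space. By (14), the weight multiplies these squared norms by $\lesssim T_k/T_l$. Both blocks therefore have norm $\lesssim2^{-|k-l|/2}$ on $L^2(\Gamma,W)$.

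For $|k-l|<k_0$, the weight is constant up to an absolute factor on $\Gamma_k\cup\Gamma_l$, again by (14). These blocks have norm $\lesssim1$ by Step 2.

The matrix $(2^{-|k-l|/2})$ is bounded on $\ell^2(\mathbb Z)$, so $\mathcal C$ has norm $\lesssim1$ on $L^2(\Gamma,W)$. □

### 8.4 Proof of Theorem 3

(a) We use [1, Theorem 2.1 and Corollary 3.2]. If $B$ is symmetric with spectrum in $[a,b]\subset(0,\infty)$ and $BX+XB$ has rank at most $r$, then
$$\sigma_{j+rk}(X)\le4\exp\big(-\pi^2k/\log(4b/a)\big)\,\sigma_j(X).$$
Take $B=\mathrm{diag}(e^{2s_i})$, for which we may choose $b/a=e^{2\ell}$. By (5),
$$(BX+XB)_{ij}=2e^{s_i+s_j}v_iv_j\Sigma_{ij}/n_b,$$
and this matrix has rank at most $r$. Finally, $\sigma_j(X)\le\sigma_j(\Sigma_\theta)\le C\sigma_j(X)$ for every $j$.

(b) Write $G_{ij}=\operatorname{sech}(s_i-s_j)$. Since $2\sum_{k\ge1}\operatorname{sech}(3k)<0.21$, Gershgorin's theorem gives
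$$0.79\,I\preceq G\preceq1.21\,I\quad\text{whenever the }s_i\text{ are at least 3 apart}.\tag{15}$$
Choose eigenvalues with $s_i=s(\mu)+3i$ for $0\le i\le\lfloor\ell/3\rfloor$, each with multiplicity $r$. Index the coordinates by pairs $(i,a)$ with $1\le a\le r$, and set
$$\Sigma_{(i,a),(j,b)}=\frac{n_b\mathbf 1\{a=b\}}{v_iv_j}.$$
This matrix has rank $r$, and $X=G\otimes I_r$. The claim follows from (15), since $1.21/0.79<1.6$. □

### 8.5 Proof of Lemma 2

For QHM, (11) reads $\zeta=-\frac\alpha2\frac{\delta^2y+\gamma}{y(y+\gamma)}$. Substituting $y=\gamma\eta/\delta$ gives
$$u=-\frac{1+\delta\eta}{\eta(\eta+\delta)},\qquad Y\triangleq\frac{u-1}{u+1}=\frac{1+2\delta\eta+\eta^2}{1-\eta^2}.$$
At $\eta=i\tan(t/2)$ we get $Y=\cos t+i\delta\sin t$. The interval $(0,\lambda_*)$ maps onto $(-1,1)$, so $\Omega$ maps onto the inside of this ellipse.

For real $Y\in(-1,1)$, put $\rho=\min\{1-Y^2,\ \delta\sqrt{1-Y^2}\}$. Moving horizontally or vertically shows that the distance from $Y$ to the boundary is at most $\rho$. The distance is also at least $\rho/4$. Indeed, a point $x_1+ix_2$ within $\rho/4$ of $Y$ satisfies $1-x_1^2\ge(1-Y^2)/2$ and $x_2^2/\delta^2\le(1-Y^2)/16$.

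By the Schwarz lemma and Koebe's quarter theorem, $|ds/dY|$ lies between $1/4$ and $1$ times the reciprocal of this distance. Hence
$$\Big|\frac{ds}{dY}\Big|\asymp\frac1{1-Y^2}+\frac1{\delta\sqrt{1-Y^2}}.$$
Integrating gives (6), because $\operatorname{artanh}Y=\frac12\log u$ and $\arcsin Y=2\arctan\sqrt u-\pi/2$. □

### 8.6 Proof of Theorem 4

From $X\preceq\Sigma_\theta\preceq CX$ and (5),
$$|\mathrm{TC}(\Sigma_\theta)-\mathrm{TC}(X)|\le\tfrac d2\log C,\qquad\mathrm{TC}(X)=\mathrm{TC}(G\circ\Sigma).\tag{16}$$

(a) Write $r\Sigma=UU^T$, where $U$ has columns $g_a$ and rows $U_1,\dots,U_d\in\mathbb R^r$. Write $G$ as the Gram matrix of vectors $k_i$. Then $D_d=\det(G\circ UU^T)$ is the Gram determinant of the vectors $k_i\otimes U_i$. It is therefore a positive semidefinite quadratic form in each row.

Define $D_{j-1}(U_1,\dots,U_{j-1})$ recursively as the trace of $D_j$, viewed as a form in $U_j$. Taking all the traces amounts to substituting basis vectors for all the rows. Hence
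$$D_0=\sum_{(I_1,\dots,I_r)}\prod_a\det G_{I_a},$$
where the sum runs over all colorings of $\{1,\dots,d\}$ with $r$ colors, and $G_I$ is a principal submatrix.

Color the indices in increasing order of $s_i$, avoiding the colors of earlier indices within distance 3. At least $r/2$ colors are available at each step. By (15), $D_0\ge(0.79\,r/2)^d$.

Given the earlier rows, $U_j$ is Gaussian with covariance $\tau_j^2I_r$, where $\prod_j\tau_j^2=\det\bar\Sigma$. Let $Z$ be standard normal. For any real $m$, the variable $|m+Z|$ stochastically dominates $|Z|$, so
$$\mathbb E\log(m+Z)^2\ge\mathbb E\log Z^2>-1.28.$$
Diagonalizing the form $D_j$ and using the concavity of the logarithm gives
$$\mathbb E[\log D_j\mid U_1,\dots,U_{j-1}]\ge\log D_{j-1}+\log\tau_j^2-1.28.$$
Summing over $j$,
$$\mathbb E\log\det(G\circ\Sigma)\ge\log\det\bar\Sigma+d\,(\log0.395-1.28)\ge\log\det\bar\Sigma-2.4\,d.$$
By Jensen's inequality, $\mathbb E\log\Sigma_{ii}\le\log\bar\Sigma_{ii}$. Now (16) proves the claim.

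(b) The correlation matrix $M$ of $\Sigma_\theta$ is the stationary covariance for a diagonally rescaled noise covariance of the same rank. So Theorem 3(a) applies to $M$. Put $a=\pi^2/(2\ell+\log4)$ and $J=\lceil r(1+\ell)\rceil\le d$.

Since $\operatorname{tr}M=d$, the first $J$ eigenvalues have product at most $x^J$, and $\sigma_J\le x$. Hence $\sigma_{J+i}\le4Cx\,e^{-a\lfloor i/r\rfloor}$. Using $\lfloor i/r\rfloor\ge(i+1)/r-1$, we get
$$\sum_{i=0}^{d-J}\lfloor i/r\rfloor\ge\frac{(d-J+1)^2}{2r}-d\ge\frac{d^2}{2r}-(2+\ell)d.$$
Therefore
$$\mathrm{TC}(\Sigma_\theta)=-\tfrac12\log\det M\ge\frac{ad^2}{4r}-\frac d2\log(4Cx)-\frac{a(2+\ell)d}2.$$
The claim follows, since $a(2+\ell)/2\le\pi^2/\log4<7.2$ and $\log2<0.7$.

(c) Let $n=d/r$. Use the construction in Theorem 3(b) with $n$ values of $s$ spaced $\ell/n$ apart. Cauchy's determinant formula gives $\det G=\prod_{i<j}\tanh^2(s_j-s_i)$. Thus
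$$\mathrm{TC}(X)\le rn\sum_{k\ge1}\log\coth\frac{k\ell}n\le\frac{rn^2}\ell\int_0^\infty\log\coth t\,dt=\frac{\pi^2d^2}{8r\ell}.$$
Apply (16). □

### 8.7 Proof of Corollary 5.1

The map $\varphi_2(\varphi_1^{-1})$ takes the disc into itself. By Pick's theorem, the matrix with entries
$$\frac{1-\varphi_2(\lambda_i)\varphi_2(\lambda_j)}{1-\varphi_1(\lambda_i)\varphi_1(\lambda_j)}$$
is positive semidefinite. So $X^{(1)}=B\circ X^{(2)}$ for some $B\succeq0$ with positive diagonal. The inequality follows from (7) and (16).

For the inclusions, rescale so that $\lambda_*=1$. The numbers $q_j=\frac\alpha2p_j\gamma_j$ then sum to 1. Write (12) as $\zeta=\xi+i\chi$, where
$$\xi(\omega)=\sum_jq_je_j,\qquad\chi(\omega)=\frac1\omega\sum_jq_j\gamma_j(1+e_j),\qquad e_j=\frac{1-\gamma_j^2}{\omega^2+\gamma_j^2}.$$
The stability region lies to the right of this monotone arc and its mirror image. In particular, it lies in the half-plane $\operatorname{Re}\zeta>0$, which is the region of SGD.

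Let scheme 1 be QHM. Its momentum buffer has weight $q=\nu\gamma/(1-\nu+\nu\gamma)$, which increases with $\nu$. Its arc satisfies $\chi_1=(k+\gamma\xi_1)/\omega$, where $k=1-q+q\gamma$.

Suppose that scheme 2 satisfies
$$\xi_2\le\xi_1\quad\text{and}\quad\chi_2\ge(k+\gamma\xi_2)/\omega\qquad\text{for all }\omega>0.\tag{17}$$
Given $\omega$, choose $\omega^*\in[\omega,\infty]$ with $\xi_1(\omega^*)=\xi_2(\omega)$. Then $\chi_1(\omega^*)\le\chi_2(\omega)$. So every point of the second arc lies on or directly above the first arc, and hence outside $\Omega_1$. Since $\Omega_1$ is connected and meets $\Omega_2$, we conclude that $\Omega_1\subseteq\Omega_2$.

Condition (17) holds when scheme 2 is QHM with the same $\beta$ and a smaller $\nu$. It also holds when scheme 1 is SHB, so that $k=\gamma$, and scheme 2 has all $\gamma_j\ge\gamma$. □

### 8.8 Proof of Proposition 5.2

Put $Y_i=1-2\lambda_i/\lambda_*\in(-1,1)$ and $t=\beta/(1-\beta)^2$. With $\eta=\alpha(1-\beta)$, the stationary equation for SHB [8, Theorem 2] reads
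$$\Big[(1-\beta)\eta(\lambda_i+\lambda_j)+\eta^2\,\frac{\beta(\lambda_i^2+\lambda_j^2)-(1+\beta^2)\lambda_i\lambda_j}{1-\beta^2}\Big](\Sigma_\theta)_{ij}=\frac{\eta^2\Sigma_{ij}}{n_b}.$$
Substituting $\eta\lambda_i=(1+\beta)(1-Y_i)$ gives
$$(\Sigma_\theta)_{ij}=\frac{2\alpha}{n_b\lambda_*}\cdot\frac{\Sigma_{ij}}{(1-Y_iY_j)(1+tE_{ij})},\qquad E_{ij}=\frac{(Y_i-Y_j)^2}{1-Y_iY_j}.$$
Under the stated scaling only $t$ changes, and it increases with $\beta$. Since $E_{ii}=0$, the diagonal of $\Sigma_\theta$ is fixed. So are the training risk and $\mathrm{KL}(Q_{\rm diag}\|P)$.

The matrix with entries
$$1-E_{ij}=Y_iY_j+\frac{(1-Y_i^2)(1-Y_j^2)}{1-Y_iY_j}$$
is positive semidefinite with unit diagonal. For $t'>t$,
$$\frac{1+tE_{ij}}{1+t'E_{ij}}=\frac t{t'}+\Big(1-\frac t{t'}\Big)\sum_{k\ge0}\frac{t'^k(1-E_{ij})^k}{(1+t')^{k+1}}.$$
By Schur's theorem this matrix is positive semidefinite. Its entrywise product with $\Sigma_\theta(t)$ is $\Sigma_\theta(t')$. The claim follows from (7) and (2). □
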